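# Size-Independent Manipulability of Gravity-Compensated Robotic Networks: A Barrier for Smooth Control and a Nonsmooth Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the effort needed to move a robotic consensus network by hand must grow with the network. For smooth time-invariant controllers whose linearization reaches consensus, we show that it must in two basic settings, already for point masses. Without force sensors, tolerance of a friction error $\delta$ limits the sum of the mobilities of all robots to $1/\delta$, even under centralized control. With anonymous control, half of the robots have exponentially small mobility on some directed graphs of bounded degree. We then remove both limits with a locally Lipschitz, anonymous controller that measures neither force nor task-space velocity. It applies to gravity-compensated robots with uncertain dynamics and nonsingular Jacobians known to within a relative error less than one. If the network starts at rest and one robot is pushed, that robot moves *exactly as it would alone*. For an integrable push, all robots converge to the point where it stops. This holds for any number of robots, persistently strongly connected switching graphs, and unknown, possibly unbounded delays. On fixed graphs with constant delays and exact Jacobians, any two robots also form a passive teleoperator, up to an energy level that can be prescribed.

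## I. Introduction

Teaching and teleoperation require a robotic network to hold an agreement and also to let a person change it. Adaptive controllers achieve agreement on directed graphs with delays [1], [2]. Wang and Xie [2] introduced *manipulability* to describe how easily an external force shifts the consensus value, and traded it against the stability of that value through an integral gain. Wang [3] then developed the notion of *infinite manipulability*, an infinite gain from force to position, for switching graphs and time-varying delays.

An infinite gain does not tell us how hard the operator has to push. The gain estimates in [2] contain the factor $\gamma_k$, the entry of the normalized left null vector of the Laplacian at the robot being pushed. These entries sum to one and can be exponentially small. Authority is similarly divided in multilateral teleoperation, where slave forces are averaged [4] or operators receive weights that sum to one [5]. Appointing a leader avoids the division, but the other robots then cannot be guided and reflect no force. For two robots, impedance-matched wave transmission [6], [7] combines force reflection with a free-motion response that is independent of the delay. We know of no counterpart for a leaderless directed network of arbitrary size.

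This paper determines why manipulability is divided among the robots and shows how to avoid it. The results are as follows.

1. For smooth time-invariant controllers whose linearization reaches consensus, the division is unavoidable if the controller is sensorless and robust to friction, or if it is anonymous. In the anonymous case, on graphs with equal in-degrees and delays, every such controller has exactly the factor $\gamma_k$ (Theorem 1).
2. A nonsmooth controller that is both sensorless and anonymous makes an untouched network, started at rest, imperceptible to the operator. Under integrable forces the consensus value converges, so this property costs no equilibrium stability (Theorem 2).
3. On fixed networks with exact Jacobians, the same controller is passive, below a prescribed energy level, at any two contact points. It also reflects force asymptotically (Theorem 3).
4. A kinematic version, for ideal servos with force sensors on fixed networks, converges under any number of axis-wise monotone elastic contacts of any stiffness (Theorem 4).

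Unlike [2] and [3], we assume that gravity is compensated. We also require strong connectivity, which is necessary if every robot is to be able to move all the others.

Several ingredients are borrowed. The inverse Jacobian servo and the separation of the two loops follow [2]. Max-consensus is standard [8], [9]. Representing a signed quantity by two increasing counters is familiar from replicated data types [10], and signal-dependent thresholds come from fault detection [11]. The energy identity behind Theorem 3 is that of wave variables [7]. Symmetry arguments for anonymous networks appear in [12], and the proof of Theorem 4 is in the spirit of [13]. Nonsmooth feedback is also known to outperform smooth feedback in $\ell_1$ disturbance rejection [14].

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the $\mathcal L_r$ norm on $[0,\infty)$. Maxima, inequalities and the positive part $[\cdot]^+$ act componentwise on vectors. Differential inequalities hold almost everywhere.

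### A. Graph Theory

At time $t$, robot $i$ receives messages from the robots $j\in\mathcal N_i(t)$ with delays $T_{ij}(t)$. These data are Borel measurable in $t$ and unknown to the controller. We assume that $T_{ij}(t)\ge T_{\min}$ for some $T_{\min}>0$, and that $t-T_{ij}(t)\to\infty$.

The network is *persistently connected* if the links that are active for an infinite total time form a strongly connected directed graph. No dwell time or upper bound on the delays is required.

The network is *fixed* if the graph is constant and strongly connected and the delays are constant. In this case $d_{ij}$ denotes the least total delay of a path from $j$ to $i$, with $d_{ii}=0$.

### B. Kinematics and Dynamics of Robotic Systems

Robot $i$, $i=1,\dots,n$, has joint position $q_i\in\mathbb R^m$ and task-space position $x_i\in\mathbb R^m$, with

$$
\dot x_i=J_i(q_i)\dot q_i,\qquad M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+D_i\dot q_i+g_i(q_i)=\tau_i+J_i^T(q_i)f_i. \tag{1}
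$$

Here $D_i$ is the viscous friction matrix and $f_i$ is a measurable, locally bounded external force. The model terms are locally Lipschitz. The controller knows $g_i$, an approximate Jacobian $\hat J_i(q_i)$, and constants $c_0\ge1$ and $\eta\in[0,1)$ for which the following hold.

*Assumption 1:* The inertia satisfies $c_0^{-1}I\le M_i\le c_0I$, the matrix $\dot M_i-2C_i$ is skew-symmetric, $\|C_i(q,v)\|\le c_0|v|$, and $0\le D_i\le c_0I$.

*Assumption 2:* The matrices $J_i$ and $\hat J_i$ are continuously differentiable. Their first derivatives, as well as $\hat J_i$ and $\hat J_i^{-1}$, are bounded in norm by $c_0$. The matrix $E_i=J_i\hat J_i^{-1}$ satisfies $\|E_i-I\|\le\eta$.

If Assumption 2 holds only in a singularity-free region, as for revolute arms, the results apply to motions that remain in that region.

### C. Mobility

Let the network be in equilibrium with every $x_j=x^0$. Apply the force $\varepsilon v$, where $|v|=1$, to robot $k$ during $[0,1]$, and apply no other force. The *mobility* of robot $k$ in direction $v$ is

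$$
\mu_k(v)=\min_j\ \liminf_{t\to\infty}\ \liminf_{\varepsilon\downarrow0}\ \frac{v^T[x_j(t)-x^0]}{\varepsilon}. \tag{2}
$$

It is the lasting displacement of the whole network per unit impulse. A single mass with damping $b$ has mobility $1/b$.

## III. Manipulability Under Smooth Control

To obtain a limit it suffices to consider scalar point masses, $M_i\ddot x_i+D_i\dot x_i=\tau_i+f_i$.

We call a time-invariant controller with finitely many states *smooth* if its state derivatives, torques and messages are $C^1$ functions of its states, its measurements, and messages received with constant positive delays. This includes centralized controllers that read all measurements instantly.

Fix a consensus equilibrium. By the method of steps and differentiable dependence on inputs, the map $f\mapsto(x,\dot x)$ is Fréchet differentiable at $f=0$ in the supremum norm on every finite interval. The linearized response is $x-x^01_n=G*f$, with a continuous kernel satisfying $G(0)=0$. We say that the *linearization reaches consensus* if

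$$
\lim_{t\to\infty}G(t)=1_n[\mu_1,\dots,\mu_n]. \tag{3}
$$

The numbers $\mu_k$ are then the mobilities (2).

A controller is *anonymous* if all robots run the same law, the law is invariant under permutations of the received messages, and each robot sends the same message on all its outgoing links.

**Theorem 1:** Consider a smooth controller whose linearization reaches consensus.

1. Suppose that no force is measured, and that the linearized impulse response remains bounded when every $D_i$ is lowered by $\delta>0$. Then
$$\mu_1+\dots+\mu_n\le1/\delta .$$
In particular, some robot has mobility at most $1/(n\delta)$.
2. Suppose that the controller is anonymous, with or without force measurement. Let the robots and their equilibrium states be identical, and let the network be fixed, with equal delays and $n_0$ neighbors per robot. Then
$$\mu_k=\mu_0\gamma_k,$$
where $\gamma$ is the left null vector of the unweighted Laplacian with $\sum_k\gamma_k=1$. The constant $\mu_0$ depends only on the law, the robot and its equilibrium state, $n_0$, and the delay.
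3. For every even $n\ge6$ there is a strongly connected graph with $n_0=3$ and out-degrees at most four on which $\gamma_k\le2^{-n/4}$ for at least half of the robots.

*Proof:* 1) Let $\tilde G$ be the kernel with the lowered friction. The controller does not measure force, so lowering the friction has the same effect as replacing $f$ by $f+\delta\dot x$. The chain rule gives

$$\tilde G*f=G*\Big(f+\delta\frac{d}{dt}(\tilde G*f)\Big).$$

Both kernels are bounded, so their Laplace transforms $\mathcal G(p)$ and $\tilde{\mathcal G}(p)$ exist for real $p>0$. Taking step inputs yields $\tilde{\mathcal G}=\mathcal G(I+\delta p\tilde{\mathcal G})$, that is,

$$(I-\delta p\mathcal G)(I+\delta p\tilde{\mathcal G})=I .$$

Hence the continuous real function $\det(I-\delta p\mathcal G(p))$ has no zero on $(0,\infty)$. By the initial value theorem it tends to $1$ as $p\to\infty$. By (3) and the final value theorem it tends to $1-\delta\sum_k\mu_k$ as $p\downarrow0$. The latter number is therefore nonnegative.

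2) Let $\mathcal A$ be the adjacency matrix, with $\mathcal A_{ij}=1$ if $j\in\mathcal N_i$. By permutation invariance, the linearized law depends on the received messages only through their sum. Every coefficient matrix of the linearized network thus has the form $I_n\otimes(\cdot)$ or $\mathcal A\otimes(\cdot)$. Applying $\mathcal A$ to a solution and its input gives another solution, so $\mathcal AG(t)=G(t)\mathcal A$.

Letting $t\to\infty$ shows that $[\mu_1,\dots,\mu_n]$ is a left null vector of $n_0I-\mathcal A$. By strong connectivity it equals $\mu_0\gamma^T$ for some $\mu_0$. Moreover, $G(t)1_n=\chi(t)1_n$, where $\chi$ is the impulse response of one robot that receives $n_0$ delayed copies of its own message. Thus $\mu_0=\lim_{t\to\infty}\chi(t)$, which does not depend on the graph.

3) Arrange the robots in two columns and $N=n/2$ layers. A robot in an interior layer $\ell$ listens to both robots in layer $\ell-1$ and to the robot of its own column in layer $\ell+1$. A robot in an end layer listens to its partner in that layer and to both robots in the adjacent layer.

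The vector $\gamma$ is the stationary distribution of $\mathcal A/3$, and by symmetry it is equal on the two columns. Balancing the flow between consecutive layers shows that the layer masses satisfy $\pi_1=\pi_2\le1/2$ and $\pi_{\ell+1}=\pi_\ell/2$ for $\ell\ge2$. Hence $\gamma_k\le2^{-\ell}$ in layer $\ell$, and the layers $\ell>N/2$ give the claim. ∎

*Remark 1:* With 100 robots on this graph, half of them have mobility at most $2^{-25}|\mu_0|$. Whenever $\mu_0>0$, the network is nevertheless infinitely manipulable at every robot. Raising $\mu_0$ has a price, because $\mu_0$ is also the linearized drift velocity caused by a unit force bias on all robots.

## IV. Nonsmooth Control and Stability/Manipulability Analysis

Theorem 1 rests on the additivity of small-signal responses. We now design a controller whose response to small forces is not additive.

Let $H=[I_m,\,-I_m]$. Robot $i$ stores a vector $a_i\in\mathbb R^{2m}$ of nondecreasing counters, one for each direction of each axis. It broadcasts $y_i$, where

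$$
y_i(t)=\max\big\{a_i(t),\ y_j(t-T_{ij}(t)):j\in\mathcal N_i(t)\big\}, \tag{4}
$$

$$
\dot a_i=w_i+u_i,\qquad u_i=\kappa(y_i-a_i). \tag{5}
$$

For $t<0$ we set $y_i(t)=a_i(t)=a_i(0)$ and $w_i(t)=u_i(t)=0$. The term $u_i\ge0$ pulls the counters toward the largest values received. The term $w_i\ge0$ records the robot's own contact.

Define the reference position $x_{o,i}=Ha_i$ and the deflection $e_i=x_i-x_{o,i}$, and let

$$
w_i=\beta\big[H^Te_i-\zeta_i1_{2m}\big]^+,\qquad \dot\zeta_i=-\rho\zeta_i+c|\dot x_{o,i}|,\qquad \zeta_i(0)\ge0. \tag{6}
$$

The threshold $\zeta_i$ will bound the deflection that the motion of the reference can cause. It decays when the reference stops. The control torque is

$$
\tau_i=g_i(q_i)-(k_0+k_1|\dot q_i|)\hat J_i^T\hat J_is_i,\qquad s_i=\dot q_i+\lambda\hat J_i^{-1}e_i. \tag{7}
$$

The controller is locally Lipschitz and anonymous, apart from each robot's use of its own $g_i$ and $\hat J_i$. It measures only $q_i$, $\dot q_i$ and $x_i$.

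Choose any $\lambda,\kappa>0$ and put $\rho=\lambda(1-\eta)/2$. Take $c$, $k_1$ and $k_0\ge k_*$ from Proposition 1 below, and choose

$$
0<\beta\le\frac{\rho}{4\sqrt m\,c},\qquad \mu:=\frac{\beta}{k_0\lambda}. \tag{8}
$$

The symbol $\bar c$, and the constants implied by $O(\cdot)$, depend only on $m,c_0,\eta,\lambda,k_0,k_1$. **They do not depend on $n$, the graph, the delays, $\kappa$ or $\beta$.**

The network *starts at rest at $x^0$* if all $a_i(0)$ are equal and, for all $i$, $x_i(0)=x_{o,i}(0)=x^0$, $\dot q_i(0)=0$ and $\zeta_i(0)=0$.

**Theorem 2:** Under Assumptions 1 and 2, the closed loop (1), (4)–(8) has a unique solution for all $t\ge0$. On a persistently connected network the following hold.

1. If all $f_i\in\mathcal L_1$, then from any initial state all $x_i$ converge to a common constant $x^\infty$, and $\dot x_i\to0$.
2. Suppose that the network starts at rest at $x^0$ and that only robot $k$ is subjected to a force. Then its trajectory is identical to that of the same robot, with the same controller and force, with no neighbors.
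3. If in addition $f_k\in\mathcal L_1\cap\mathcal L_\infty$, then
$$
\Big|x^\infty-x^0-\mu\int_0^\infty f_k\,dt\Big|\le\mu\big(\eta+\bar c\mu+\bar c\|f_k\|_\infty\big)\|f_k\|_1. \tag{9}
$$
On every fixed network, $\mu_k(v)\ge(1-\eta-\bar c\mu)\mu$ for all $k$ and $v$.
4. Suppose that a fixed network starts at rest and that $|f_i(t)|\le F$ for all $i$ and $t$. Then
$$
|\dot x_{o,i}|\le\bar c\mu F,\qquad |e_i|+|\dot q_i|\le\bar cF,\qquad |x_i-x_j|\le\bar c\big[1+\mu(d_{ij}+d_{ji}+\kappa^{-1})\big]F .
$$

One choice of $\beta$ with $\eta+\bar c\mu<1$ therefore gives a positive lower bound on the mobility of every robot in every fixed network.

The proof uses two propositions, one for each loop.

**Proposition 1:** There are positive constants $\omega,c,k_1,k_*$, depending only on $c_0,\eta,\lambda$, with the following property. If $k_0\ge k_*$ and $x_{o,i}$ is locally absolutely continuous, then under (7) the function

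$$W_i=\max\big\{|e_i|,\ \omega(s_i^TM_is_i)^{1/2}\big\}$$

satisfies $|\dot q_i|+|s_i|\le\bar cW_i$ and

$$
\dot W_i\le-\rho W_i+c\big(|\dot x_{o,i}|+|f_i|\big). \tag{10}
$$

*Proof:* We omit the index $i$ and write $|s|_M=(s^TMs)^{1/2}$. Set $\omega=2c_0^{3/2}/\rho$. Since $\|J\|\le2c_0$, we have $|Js|\le\rho\omega|s|_M$. In this proof, $c_1$ and $c_2$ depend only on $c_0,\eta,\lambda$.

The identity $\dot q=s-\lambda\hat J^{-1}e$ bounds $|\dot q|+|s|$ by a multiple of $W$, with a constant of the same kind. Almost everywhere, $\dot W$ equals the derivative of any term attaining the maximum, and $\dot W=0$ where $W=0$. It remains to treat two cases.

Suppose that $W=|e|>0$. We have $\dot e=-\lambda Ee+Js-\dot x_o$ and $\lambda e^TEe\ge2\rho|e|^2$. Hence

$$\dot W\le-2\rho W+\rho W+|\dot x_o| .$$

Suppose that $W=\omega|s|_M>0$. With the reference velocity $\dot q_r=-\lambda\hat J^{-1}e$, equations (1) and (7) give

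$$M\dot s+Cs=-(k_0+k_1|\dot q|)\hat J^T\hat Js+b,\qquad b=J^Tf-D\dot q-M\ddot q_r-C\dot q_r .$$

Here

$$\ddot q_r=\lambda\hat J^{-1}\dot{\hat J}\hat J^{-1}e-\lambda\hat J^{-1}(J\dot q-\dot x_o),$$

so $|b|\le c_1(W+|\dot q|W+|\dot x_o|+|f|)$. Skew-symmetry and the inequality $|\hat Js|^2\ge c_0^{-3}|s|_M^2$ yield

$$\dot W\le-c_0^{-3}(k_0+k_1|\dot q|)W+c_2\big(W+|\dot q|W+|\dot x_o|+|f|\big).$$

Take $k_1=c_0^3c_2$, $k_*=c_0^3(c_2+\rho)$ and $c=\max\{1,c_2\}$. ∎

**Proposition 2:** Consider (4) and (5) on a fixed network with equal initial counters and any continuous $w_i\ge0$ on $[0,\infty)$. Then

$$
y_i(t)=\max_j a_j(t-d_{ij}),\qquad \dot u_i\le\kappa\Big[\max_{j\ne i}w_j(t-d_{ij})-u_i\Big]. \tag{11}
$$

*Proof:* Iterating (4) expresses $y_i(t)$ as the maximum, over walks from any $j$ to $i$, of $a_j(t-d)$, where $d$ is the total delay of the walk. The counters are nondecreasing, so a shortest path attains this maximum. This proves the first formula.

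Fix one component and a time at which the relevant derivatives exist and $u_i>0$. Let $j$ attain the maximum, so that $j\ne i$. Since $d_{il}\le d_{ij}+d_{jl}$,

$$y_j(t-d_{ij})=\max_la_l(t-d_{ij}-d_{jl})\le y_i(t)=a_j(t-d_{ij}).$$

Thus $u_j(t-d_{ij})=0$, and so $\dot y_i(t)=\dot a_j(t-d_{ij})=w_j(t-d_{ij})$. The inequality now follows from $\dot u_i=\kappa(\dot y_i-w_i-u_i)$. On the set where $u_i=0$, we have $\dot u_i=0$ almost everywhere, and the inequality holds there too. ∎

*Proof of Theorem 2:* Since $T_{ij}\ge T_{\min}$, the method of steps gives local existence and uniqueness. Subtracting the equation for $\zeta_i$ from (10) cancels the term $c|\dot x_{o,i}|$. Each component of $w_i$ is at most $\beta[W_i-\zeta_i]^+$, and therefore

$$
w_i(t)\le\beta\Big[W_i(0)e^{-\rho t}+c\int_0^te^{-\rho(t-r)}|f_i(r)|\,dr\Big]1_{2m}. \tag{12}
$$

This bound is unaffected by anything the network does.

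Let $A(t)=\max_ia_i(t)$, which is nondecreasing. Induction over steps of length $T_{\min}$ gives $y_i\le A$. In each component, a robot attaining $A$ thus has $u_i=0$, and consequently

$$
A(t)\le A(0)+\int_0^t\max_iw_i(r)\,dr. \tag{13}
$$

By (12), (13), (5) and (10), all states are bounded on finite intervals. The solution is therefore global.

1) By (12) and (13), the counters are bounded. They converge by monotonicity, and $\dot x_{o,i}\in\mathcal L_1$. Then (10) gives $W_i\to0$, so $e_i\to0$ and $\dot x_i\to0$.

Suppose that the link from $j$ to $i$ is active for an infinite total time and that $a_j(\infty)>a_i(\infty)$ in some component. When the link is active,

$$\dot a_i\ge\kappa\big[a_j(t-T_{ij}(t))-a_i(t)\big],$$

and the right side has a positive limit in that component. This contradicts boundedness. Hence $a_i(\infty)\ge a_j(\infty)$ along every such link. Strong connectivity makes all the limits equal.

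2) By (12), $w_i\equiv0$ for $i\ne k$. Then (13) and (5) give

$$A(t)\le a_k(0)+\int_0^tw_k\,dr\le a_k(t).$$

It follows that $y_k=a_k$ and $u_k\equiv0$. Robot $k$ therefore satisfies the equations of the robot with no neighbors.

3) We omit the index $k$. By part 2, $\dot x_o=Hw$. From (12), (10), (6) and (8), for $r=1,\infty$,

$$
\|\dot x_o\|_r+\|\zeta\|_r\le\bar c\mu\|f\|_r,\qquad\|W\|_r\le\bar c\|f\|_r. \tag{14}
$$

The dead zone in (6) removes at most $\zeta$ from the magnitude of each component of $e$. Thus

$$
\beta e=Hw+z,\qquad|z|\le\sqrt m\,\beta\zeta. \tag{15}
$$

Integration gives

$$
x^\infty-x^0=\mu\int_0^\infty k_0\lambda e\,dt+O(\mu^2\|f\|_1). \tag{16}
$$

Next, multiply the closed-loop dynamics by $\hat J^{-T}$. With $N=(\hat J^{-T}D+k_0\hat J)J^{-1}$, we obtain

$$
k_0\lambda e=E^Tf-\hat J^{-T}(M\ddot q+C\dot q)-N\dot x-k_1|\dot q|\hat Js. \tag{17}
$$

The matrices $\hat J^{-T}M$ and $N$ are bounded, and their time derivatives are $O(|\dot q|)$. Substituting $\dot x=\dot e+\dot x_o$ therefore gives

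$$k_0\lambda e=E^Tf-\frac{d}{dt}\big(\hat J^{-T}M\dot q+Ne\big)+O\big(W^2+|\dot x_o|\big).$$

The differentiated expression vanishes at $t=0$ and as $t\to\infty$. Integrating, and using (14), (16) and $\|E^T-I\|\le\eta$, proves (9).

Now consider the pulse in (2) on a fixed network. By (12), the deficit $a_k(\infty)-a_k(t)$ is $O(\varepsilon e^{-\rho t})$. For every $j$, we have $a_j\le a_k(\infty)$ and $\dot a_j\ge\kappa[a_k(t-d_{jk})-a_j]$. Hence $[a_k(\infty)-a_j(t)]/\varepsilon\to0$ as $t\to\infty$, uniformly in $\varepsilon$.

The counters are monotone, so the same is true of $\varepsilon^{-1}\int_t^\infty|\dot x_{o,j}|\,dr$, and then of $W_j(t)/\varepsilon$ by (10). Thus $|x_j(t)-x^\infty|/\varepsilon\to0$ uniformly in $\varepsilon$. The mobility bound follows from (9).

4) By (12), every component of every $w_i$ is at most $\bar w=\beta cF/\rho$. By (11), the same is true of $u_i$. Hence $\dot a_i\le2\bar w1_{2m}$, and (10) gives the first two bounds. Finally,

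$$a_j(t)-a_i(t)\le a_j(t)-a_j(t-d_{ij})+u_i/\kappa\le\bar w(2d_{ij}+\kappa^{-1})1_{2m},$$

which gives the third. ∎

*Remark 2:* Apply the constant force $Lv/(\mu t_1)$ during $[0,t_1]$. Its $\mathcal L_2$ norm tends to zero as $t_1\to\infty$. By (9), it moves the network by $Lv$ with a relative error of at most $\eta+\bar c\mu+o(1)$. This is infinite manipulability with constants that are uniform over all networks. By part 4, a force bias on all $n$ robots of a fixed network causes a reference drift whose bound is also independent of $n$.

*Remark 3:* Suppose that there are no forces, $\dot q_i(0)=0$ and $a_i(0)=H^Tx_i(0)/2$. Then $w_i\equiv0$, and (13) gives $x^\infty=\frac12[\max_ix_i(0)+\min_ix_i(0)]$. Unlike the limit in [2], this value depends on neither the graph nor the delays.

An unknown disturbance force of magnitude at most $b_0$, such as a gravity error, can be accommodated by adding $cb_0$ to $\dot\zeta_i$. Then (12) still holds, and so does part 2. In part 1, the references still reach consensus, with $\limsup|e_i|\le cb_0/\rho$.

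The operator feels nothing of an untouched network. We next show that the operator does feel a remote contact. For two distinct robots $k$ and $l$, define the supplied energy and an energy level by

$$S(t)=\int_0^t\big(f_k^T\dot x_k+f_l^T\dot x_l\big)dr,\qquad S_*=\frac{k_0^3}{8c_0^2k_1^2\lambda}.$$

**Theorem 3:** Let Assumptions 1 and 2 hold with $\hat J_i=J_i$. Suppose that a fixed network starts at rest and that only robots $k$ and $l$ are subjected to forces.

1. If $S<S_*$ on $[0,t]$, then $S(t)\ge0$. More precisely, the dissipation inequality (20) below holds.
2. If $\sup_tS(t)<S_*$, and $f_k,f_l$ are bounded and uniformly continuous, then $\dot x_k\to0$, $\dot x_l\to0$ and $f_k+f_l\to0$.

The energy hypothesis holds for any passive operator and environment whose total available energy is less than $S_*$. This level does not depend on the network. It can be made arbitrarily large by increasing $k_0$, at the cost of a smaller $\mu$.

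*Proof:* For $i\in\{k,l\}$, let

$$V_i=\tfrac12\dot q_i^TM_i\dot q_i+\tfrac12k_0\lambda|e_i|^2,\qquad e_*=\frac{k_0}{2c_0k_1\lambda}.$$

While $|e_i|\le e_*$, equations (1) and (7) and the bound $|\dot q_i|\le c_0|\dot x_i|$ give

$$
\dot V_i\le f_i^T\dot x_i-\frac{k_0}{2}|\dot x_i|^2-\frac1\mu\,\beta e_i^T\dot x_{o,i}. \tag{18}
$$

At most one entry of each opposite pair in $w_i$ is nonzero, so $|Hw_i|=|w_i|$. Since $u_i\ge0$, we have $|Hu_i|\le|u_i|$. From $\dot x_{o,i}=Hw_i+Hu_i$ it follows that

$$2(Hw_i)^T\dot x_{o,i}\ge|w_i|^2-|u_i|^2+|\dot x_{o,i}|^2 .$$

By (6), (8) and (15), the $\mathcal L_2[0,t]$ norm of $z_i$ is at most one quarter of that of $\dot x_{o,i}$. Therefore

$$
\int_0^t\beta e_i^T\dot x_{o,i}\,dr\ge\int_0^t\Big[\tfrac12\big(|w_i|^2-|u_i|^2\big)+\tfrac14|\dot x_{o,i}|^2\Big]dr. \tag{19}
$$

By (12), $w_j\equiv0$ for all other robots $j$. Put $\tilde w_l(t)=w_l(t-d_{kl})$. Proposition 2 gives $\dot u_k\le\kappa(\tilde w_l-u_k)$. Multiplying by $2u_k^T/\kappa\ge0$, we get

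$$\frac1\kappa\frac{d}{dt}|u_k|^2\le|\tilde w_l|^2-|u_k|^2-|\tilde w_l-u_k|^2 .$$

Hence $\int_0^t(|w_l|^2-|u_k|^2)\,dr\ge\int_0^t|\tilde w_l-u_k|^2dr$. The analogous inequality holds with $k$ and $l$ exchanged. Combining these with (18) and (19) yields

$$
S(t)\ge\sum_{i\in\{k,l\}}\Big[V_i(t)+\int_0^t\Big(\frac{k_0}2|\dot x_i|^2+\frac{|\dot x_{o,i}|^2}{4\mu}\Big)dr\Big]+\frac1{2\mu}\int_0^t|\tilde w_l-u_k|^2dr. \tag{20}
$$

If $|e_k|$ or $|e_l|$ reached $e_*$, then (20) at the first such time would give $S\ge k_0\lambda e_*^2/2=S_*$. This proves part 1.

For part 2, (20) shows that $e_i$ and $\dot q_i$ are bounded. It also shows that $\dot x_i$, $\dot x_{o,i}$, $z_i$ and $\tilde w_l-u_k$ belong to $\mathcal L_2$. The accelerations are bounded, so $\dot q_i\to0$ by Barbalat's lemma. By (15),

$$\beta\big[e_k(t)+e_l(t-d_{kl})\big]=\dot x_{o,k}(t)+H(\tilde w_l-u_k)(t)+z_k(t)+z_l(t-d_{kl}).$$

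This function and its derivative belong to $\mathcal L_2$, so it tends to zero. Since $\dot e_l\in\mathcal L_2$, it follows that $e_k+e_l\to0$.

By (17), the momentum $J_i^{-T}M_i\dot q_i$, which tends to zero, has derivative $f_i-k_0\lambda e_i+o(1)$. The function $f_i-k_0\lambda e_i$ is uniformly continuous, and its integral over $[t,t+h]$ tends to zero for every $h>0$. It therefore tends to zero, and $f_k+f_l\to0$. ∎

*Remark 4:* Under a smooth controller satisfying (3), small forces that balance at two robots obey $\mu_kf_k+\mu_lf_l=0$ to first order. On the graph of Theorem 1, the reflected force can thus be distorted exponentially. In Theorem 3 the ratio is one on every graph.

## V. Kinematic Control

The network loop (4), (5) does not use the torque interface. It can therefore be applied to an industrial robot that accepts position commands and carries a force sensor. We replace (6) by

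$$
w_i=\mu[H^Tf_i]^+, \tag{21}
$$

where $\mu>0$ is now arbitrary, and idealize the servo as $x_i=x_{o,i}$.

**Theorem 4:** Consider (4), (5), (21) with $x_i=Ha_i$, starting from equal counters at $x^0$.

1. If only robot $k$ is subjected to a force, then $x_k(t)=x^0+\mu\int_0^tf_k\,dr$. If $f_k\in\mathcal L_1$ and the network is persistently connected, all robots converge to $x_k(\infty)$.
2. Let the network be fixed. Suppose that on each axis the force on robot $i$ is $f_i=-\psi_i(x_i)$, where $x_i$ is the coordinate on that axis and $\psi_i$ is nondecreasing, globally Lipschitz, and has a zero. Then all positions converge, and on each axis the limiting forces satisfy
$$\max_i[f_i]^+=\max_i[-f_i]^+ .$$
If exactly two robots $k,l$ have nonzero limiting forces on that axis, then in the limit
$$f_k=-f_l,\qquad x_k-x_l=\mu\big(d_{kl}+d_{lk}+2/\kappa\big)f_k .$$

Part 2 covers any mixture of free robots, springs and one-sided walls aligned with the axes, with no bound on stiffness or delay.

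*Proof:* Part 1 follows from (13) as in Theorem 2, because $Hw_k=\mu f_k$. For part 2, fix an axis and denote its counters by $a_i^\pm$. By Proposition 2,

$$
\dot a_i^\pm=\mu\big[\mp\psi_i(a_i^+-a_i^-)\big]^++\kappa\max_j\big[a_j^\pm(t-d_{ij})-a_i^\pm(t)\big]. \tag{22}
$$

Collect the counters in $\xi\in\mathbb R^{2n}$, and let $d=\max_{i,j}d_{ij}$.

*Boundedness.* Subtracting the two equations in (22) gives

$$\dot x_i\le-\mu\psi_i(x_i)+\kappa\big[\max_jx_j(t-d_{ij})-x_i\big],$$

and the reverse inequality with a minimum. The positions therefore stay in any interval that contains $x^0$ and a zero of each $\psi_i$. Thus $w_i$ is bounded. As in part 4 of Theorem 2, all differences between components of $\xi$ are bounded.

*Comparison.* The right side of the equation for a component $\xi_\alpha$ is nondecreasing in every argument other than $\xi_\alpha(t)$. It is unchanged when a constant is added to all arguments, and it is Lipschitz in $\xi_\alpha(t)$ with some constant $L$. If the difference $\Delta$ of two solutions is at most $B$ in all components on $[t-d,t]$, it follows that

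$$\dot\Delta_\alpha(t)\le L\big(B-\Delta_\alpha(t)\big).$$

By Gronwall's inequality, the bound $\Delta\le B$ persists, and $e^{Lt}(B-\Delta_\alpha(t))$ is nondecreasing from then on. The same holds for lower bounds. Applying this to time difference quotients of one solution gives the same properties for $v=\dot\xi$ when $t\ge d$.

*Convergence.* Let $\bar v(t)$ be the maximum of $v$ over all components and over $[t-d,t]$. It decreases to a limit $\nu^+$. The corresponding minimum increases to a limit $\nu^-$.

Fix $R>d$. For large $t$, choose $\alpha$ and $t_1\in[t-d,t]$ with $v_\alpha(t_1)=\bar v(t)$, and put $B=\bar v(t-R)$. On $[t-R,t-d]$,

$$0\le B-v_\alpha\le e^{LR}(B-\nu^+),$$

and the right side tends to zero as $t\to\infty$. Some component therefore increases by $(R-d)\nu^++o(1)$ over this interval. Likewise, some component increases by $(R-d)\nu^-+o(1)$. The differences between components are bounded and $R$ is arbitrary, so $\nu^+=\nu^-=:\nu\ge0$.

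Choose $t_h\to\infty$ with $\xi(t_h)-\xi_1(t_h)1_{2n}\to\xi^*$. Passing to the limit in (22) shows that $\xi^*+\nu t1_{2n}$ is a solution. On $[t_h-d,t_h]$, the solution $\xi$ is arbitrarily close to a constant shift of this one, and by comparison it stays close. All positions therefore converge.

*Limiting forces.* In the limiting solution, $\nu=\mu[\pm f_i]^++u_i^\pm$ for every $i$. Here $u_i^\pm\ge0$, with equality at a robot whose counter is largest. Hence

$$\nu=\mu\max_i[f_i]^+=\mu\max_i[-f_i]^+ .$$

With exactly two loaded robots, we may label them so that $f_k=-f_l=\nu/\mu>0$. As in Proposition 2, a robot $j$ attaining the maximum in $y_l^+$ has $u_j^+=0$, so it must be $k$. Since $u_l^+=\nu$, we obtain $a_k^+-a_l^+=\nu(d_{lk}+1/\kappa)$. Similarly, $a_l^--a_k^-=\nu(d_{kl}+1/\kappa)$. Adding the two equations completes the proof. ∎

*Remark 5:* Forces of the same sign combine by their maximum, so one operator can hold many equally loaded robots. For this reason we do not claim passivity with three or more contacts. The counters grow with the distance traveled and during sustained contact, and a message that overstates a counter permanently shifts the consensus value. An implementation therefore needs an adequate word length and error-checked links.

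## VI. Conclusion

We have studied how the effort of moving a consensus network depends on its size. Smooth controllers whose linearization reaches consensus must divide a fixed total mobility among the robots if they are sensorless and robust to friction, or anonymous on graphs with equal in-degrees and delays. Max-consensus on directional counters, combined with a motion-dependent threshold, removes this division for gravity-compensated robots away from singularities. Starting from rest, a single operator feels only the robot in hand, whatever the size and delays of the network. On fixed networks with exact Jacobians, a second contact is reflected passively below a prescribed energy level. Adaptation to unknown gravity and experimental validation remain open.
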